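# The Possible Convergence Rates for Identifiable Positive Hidden Markov Models on a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the class of all Hidden Markov Models with $N$ states and $d$ letters, at a true parameter which is positive and identifiable up to relabelling. The optimal local rate of estimation has the form $n^{-\gamma}$. It is attained by the Maximum Likelihood estimator over a compact set of positive parameters, whose error is almost surely $O((\log\log n/n)^\gamma)$. We determine all the values that $\gamma$ takes as $N$ and the parameter vary. For $d=2$ the only value is $1/2$. For each $d\ge3$ the values are $1/2$, $1/4$ and all the rationals in $(0,1/6]$. Each of them is the exact almost sure exponent in some model, and $\gamma=2^{-k-1}$ occurs with $31k$ states. These results follow from a universality theorem: with three letters, the Kullback–Leibler divergence can reproduce the singularity of any system of real polynomial equations with compact solution set.

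## 1 Introduction

This paper asks how fast the parameters of an identifiable Hidden Markov Model (HMM) can be estimated. Consistency of the Maximum Likelihood estimator (MLE) is due to Baum and Petrie [2, 15] and Leroux [12], and asymptotic normality to [2] and to Bickel, Ritov and Rydén [3]. Mevel and Finesso [13] obtained the almost sure rate $(\log\log n/n)^{1/2}$. Besides smoothness, they assume a positive transition matrix, identifiability, and an invertible Fisher matrix. Their Remark 4.4 mentions that invertibility may fail when the transition matrix is only primitive. It is natural to ask whether the first two assumptions imply the third, and what the rate is if they do not. The question concerns the full model, in which all transition and emission probabilities are free, since an artificial parametrization can always create a degeneracy.

Douc [6] reduced invertibility to a condition on finitely many observations. Tadić [23] dispensed with it for recursive estimation, and bounded the rate through a Łojasiewicz exponent whose value is left unspecified. Slow rates are known for models whose Fisher matrix has corank one [19], and for overfitted mixtures [5, 9]. For HMM's, the loss of accuracy near independence and near coinciding emission laws is quantified in [1] and [16]. Zubia and Jansen [26] show that identifiability within a parametrized family is hard to decide. To our knowledge, the rates which occur at identifiable points of the full model have not been determined.

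We determine them for positive parameters and finite alphabets. With two letters, identifiability implies that the Fisher matrix is invertible (Theorem 5.1). With three or more, every polynomial system with compact real solution set appears, with its multiplicities, as the system of equations of the parameters equivalent to some positive HMM of minimal order (Theorem 6.1). This is the main result. It yields the complete list of optimal local rates (Theorem 7.1). In particular, the exponent can be exponentially small in the number of states, although the order is known, the parameter is identifiable and the chain mixes rapidly.

Sections 3 and 4 are preparatory. They combine the martingale method of [13] with the use of ideals from singular learning theory [25]. Theorem 6.1 is in the tradition of the universality theorems of Mnëv [14] and Vakil [24], and of Shitov's encoding of equations in tensor rank [20]. Its proof borrows three ideas:

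- the passage from HMM's to tensor decompositions (see [10]);
- Strassen's skew-symmetric matrix [22] and its link with commuting extensions (see Koiran [11]);
- Reineke's encoding of equations by invariant subspaces [18].

## 2 Statistical model

Fix $N\ge2$ states and the alphabet $\{1,\dots,d\}$, $d\ge2$. A parameter $\theta$ consists of a stochastic $N\times N$ matrix $Q$ and of nonnegative diagonal matrices $B(1),\dots,B(d)$ with sum $I$. The entry $B(y)_{ii}$ is the probability that state $i$ emits $y$. The set $\Theta$ of all parameters has dimension $p=N(N+d-2)$. We call $\theta$ *positive* if all transition and emission probabilities are positive, and write $\theta\in\Theta_\varepsilon$ if they are all at least $\varepsilon$. Transposition is denoted by $*$, the vector of ones by $e$, and the unit vectors by $\mathbf 1_j$.

For positive $\theta$, let $\pi$ be the invariant probability of $Q$, written as a row. For a word $w=y_1\cdots y_n$ set

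$$v_\theta(w)=\pi B(y_1)Q\cdots B(y_n)Q,\qquad u_\theta(w)=QB(y_1)\cdots QB(y_n)\,e .$$

The stationary law of the observations is $P_\theta(w)=v_\theta(w)e$, and

$$P_\theta(wyw')=v_\theta(w)B(y)u_\theta(w'),\qquad P_\theta(wyy'w')=v_\theta(w)B(y)QB(y')u_\theta(w').\tag{1}$$

The same formulas hold for any $\theta\in\Theta$ with any initial law in place of $\pi$. The following assumption is always in force.

**Assumption A :** The observations $\{Y_n\}$ have law $P_\alpha$, with $\alpha$ in the interior of $\Theta_\varepsilon$ for some $\varepsilon>0$.

Let $\ell_n(\theta)=n^{-1}\log P_\theta(Y_1\cdots Y_n)$, and let $\widehat\theta_n$ be any maximizer of $\ell_n$ on $\Theta_\varepsilon$. Let $M(\alpha)$ be the set of all $\theta\in\Theta$, positive or not, which generate $P_\alpha$ from some initial law. It is known [2, 12, 15] that, almost surely, $\ell_n(\theta)$ has a deterministic limit $\ell(\theta)$ and $\widehat\theta_n$ converges to $M(\alpha)$. The *divergence* is $K(\theta)=\ell(\alpha)-\ell(\theta)$. Its Hessian at $\alpha$ is the Fisher matrix $I_\alpha$.

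We call $\alpha$ *identifiable* if $M(\alpha)$ consists of the relabellings of $\alpha$. In that case $\widehat\theta_n$ is relabelled so as to be closest to $\alpha$.

Let $\mathcal O$ be the ring of germs of real analytic functions at $\alpha$, and $\mathfrak m$ its maximal ideal.

**Definition 2.1** *Let $J_\alpha\subset\mathcal O$ be the ideal generated by all the functions $\theta\mapsto P_\theta(w)-P_\alpha(w)$, and let $f=(f_1,\dots,f_\mu)$ be a system of generators. If $\alpha$ is isolated in $M(\alpha)$, let $r(\alpha)$ be the least $r$ such that $|f(\theta)|\ge c\,|\theta-\alpha|^r$ near $\alpha$, for some $c>0$.*

This is the Łojasiewicz exponent, and it does not depend on the generators. It exists and is rational [4]. By curve selection, $|f|\asymp|\theta-\alpha|^{r(\alpha)}$ along some analytic arc starting at $\alpha$. Here $\asymp$ means that the ratio of the two sides stays between two positive constants. Finally, we put

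$$\delta_n=(\log\log n/n)^{1/2}.$$

## 3 Expansion of the likelihood

For $\omega=(\dots,y_{-1},y_0)$ let $g^n_\theta(\omega)=P_\theta(y_0\mid y_{-n}\cdots y_{-1})$. We need the complex form of exponential forgetting, due to Han and Marcus [8].

**Lemma 3.1** *There are a complex polydisc $\Delta$ centred at $\alpha$ and constants $C$ and $\rho<1$ with the following properties. The functions $\theta\mapsto g_\theta^n(\omega)$ are holomorphic on $\Delta$ and satisfy $|g^n_\theta/g^n_\alpha-1|\le1/2$. They have limits $g_\theta(\omega)$, and $|g^n_\theta-g_\theta|\le C\rho^n$.*

**Proof:** At $\alpha$, the filter maps $v\mapsto vB(y)Q/vB(y)e$ send the simplex into its interior and strictly contract Hilbert's metric. For some $j$, all compositions of $j$ such maps therefore have derivative of norm at most $1/4$ on the simplex. The bound $1/2$ persists on a small convex complex neighbourhood of the simplex in $\{ve=1\}$. If $\Delta$ is small enough, the compositions map this neighbourhood into itself. Hence the filters converge geometrically, uniformly on $\Delta$, and stay close to their values at $\alpha$. ∎

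For an ideal $J\subset\mathcal O$, let $J(\Delta)$ be the space of bounded holomorphic functions on $\Delta$ whose germ lies in $J$, with the supremum norm.

**Lemma 3.2** *The space $J(\Delta)$ is closed under uniform limits. If $f$ generates $J$, there are a constant $C$ and a real neighbourhood of $\alpha$ on which $|\varphi|\le C\|\varphi\|\,|f|$ for all $\varphi\in J(\Delta)$.*

**Proof:** By Krull's theorem, $J=\bigcap_j(J+\mathfrak m^j)$. Membership in $J+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients, which gives the first claim. The sets $\{\varphi:|\varphi(\theta)|\le j|f(\theta)|\text{ for real }|\theta-\alpha|<1/j\}$ are closed, convex and symmetric, and they cover $J(\Delta)$. By Baire's theorem one of them contains a ball around $0$. ∎

**Proposition 3.3** *There are generators $f$ of $J_\alpha$, and a bounded stationary ergodic martingale difference sequence $H_k\in\mathbf R^\mu$ with identity covariance, such that for real $\theta$ near $\alpha$*

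$$K(\theta)=\tfrac12|f(\theta)|^2\,(1+O(|\theta-\alpha|)),\tag{2}$$

$$|\ell_n(\theta)-\ell_n(\alpha)-f(\theta)\cdot\bar H_n+K(\theta)|\le C|\theta-\alpha|\,\big(\zeta_n|f(\theta)|+1/n\big).\tag{3}$$

*Here $\bar H_n=n^{-1}\sum_{k=1}^nH_k$. The variable $\zeta_n$ does not depend on $\theta$, and is both $O_{a.s.}(\delta_n)$ and $O_P(n^{-1/2})$.*

**Proof:** Let $\psi(\omega)$ be the function $\theta\mapsto g_\theta(\omega)/g_\alpha(\omega)-1$. Each $g^n_\theta$ is a ratio of word probabilities, so $\psi(\omega)\in J_\alpha(\Delta)$ by Lemma 3.2.

The functions $\psi(\omega)$ generate $J_\alpha$. Indeed, let $J'$ be the ideal they generate. The probability, given the past $\omega$, of seeing a word $w$ after a gap of length $n$ is a sum of products of the functions $g_\theta$. It is therefore congruent modulo $J'$ to its value at $\alpha$. It tends to $P_\theta(w)$ uniformly on a small polydisc, because $Q^n\to e\pi$ there. By Lemma 3.2, $P_\theta(w)-P_\alpha(w)\in J'$.

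Choose generators $f$ whose classes form a basis of $J_\alpha/\mathfrak mJ_\alpha$, and shrink $\Delta$ so that they are holomorphic and bounded on it. Let $H(\omega)$ be the coordinate vector of the class of $\psi(\omega)$. The coordinate map on $J_\alpha(\Delta)$ has closed kernel and finite rank, so it is continuous. Hence $H$, like $\psi$, changes by $O(\rho^n)$ when letters before $y_{-n}$ are changed.

Extend the observations to a two-sided stationary sequence, and put $\omega_k=(\dots,Y_{k-1},Y_k)$ and $H_k=H(\omega_k)$. The identity $\sum_yg_\alpha(\omega y)\psi(\omega y)=0$ shows that the $H_k$ are martingale differences. Their covariance is invertible, because $H$ is continuous, its values span $\mathbf R^\mu$, and $P_\alpha$ has full support. A linear change of $f$ makes it the identity.

Lemma 3.2, applied to $\mathfrak mJ_\alpha$, gives $|\psi-f\cdot H|\le C|\theta-\alpha||f|$ uniformly in $\omega$. Since $\mathbf E\psi=0$,

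$$K=-\mathbf E\log(1+\psi)=\tfrac12\mathbf E\psi^2+O(|f|^3),$$

and (2) follows.

By Lemma 3.1, the difference between $n(\ell_n(\theta)-\ell_n(\alpha))$ and $\sum_{k=1}^n\log(1+\psi(\omega_k))$ is holomorphic and uniformly bounded on $\Delta$. It vanishes at $\alpha$, so it is $O(|\theta-\alpha|)$. The function

$$\Xi(\omega)=\log(1+\psi(\omega))-f\cdot H(\omega)+K$$

has mean zero and belongs to $(\mathfrak mJ_\alpha)(\Delta)$. By Lemma 3.2, (3) holds with $\zeta_n$ the supremum of $|n^{-1}\sum_{k=1}^n\Xi(\omega_k)|$ on a smaller polydisc.

This supremum is dominated by the norm of the Hilbert space $L^2(\Delta)$. By Lemma 3.1 and the geometric mixing of the hidden chain, $\|\mathbf E[\Xi(\omega_k)\mid\omega_0]\|$ decays geometrically, uniformly in $\omega_0$. Summing these terms solves the Poisson equation. Thus $\sum_k\Xi(\omega_k)$ differs by a bounded amount from a martingale $S_n$ whose increments have norm at most some $b$. In a Hilbert space [17, Theorem 3.5],

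$$\mathbf P[\max_{k\le n}\|S_k\|\ge x]\le2\exp(-x^2/2nb^2).$$

This gives the bound in probability. The Borel–Cantelli lemma along $n=2^j$ gives the almost sure bound. ∎

**Remark 3.4** By (2), $I_\alpha=\partial f(\alpha)^*\partial f(\alpha)$. At an identifiable point, $I_\alpha$ is therefore invertible if and only if $r(\alpha)=1$.

## 4 Rate of convergence of the MLE

In this section $\alpha$ is identifiable and $r=r(\alpha)$. The law of the iterated logarithm for stationary ergodic martingale differences [21] gives $\limsup x\cdot\bar H_n/\delta_n=\sqrt2$ a.s., for each unit vector $x$. Applying it to a countable dense set of directions, we obtain, almost surely,

$$\limsup|\bar H_n|/\delta_n=\sqrt2,\qquad\text{and }\sqrt2\,x\text{ is a cluster point of }\bar H_n/\delta_n .\tag{4}$$

**Theorem 4.1**

*(i) $\widehat\theta_n-\alpha=O_{a.s.}(\delta_n^{1/r})$.*

*(ii) If $\theta_n\to\alpha$ and $nK(\theta_n)$ is bounded, then $\widehat\theta_n-\theta_n=O_P(n^{-1/(2r)})$ under $P_{\theta_n}$.*

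*(iii) There are such a sequence and a constant $c>0$ with the following property. For $n$ large, every estimator has error at least $cn^{-1/(2r)}$, up to relabelling, with probability at least $1/4$ under $P_\alpha$ or under $P_{\theta_n}$.*

In view of (ii) and (iii), we call $n^{-1/(2r)}$ the *optimal local rate* at $\alpha$.

**Proof:** By consistency, (2), (3) and $\ell_n(\widehat\theta_n)\ge\ell_n(\alpha)$, we have for large $n$

$$\tfrac14|f(\widehat\theta_n)|^2\le(|\bar H_n|+\zeta_n)\,|f(\widehat\theta_n)|+1/n .$$

So $f(\widehat\theta_n)$ is $O_{a.s.}(\delta_n)$ and $O_P(n^{-1/2})$. Definition 2.1 gives (i), and also $\widehat\theta_n-\alpha=O_P(n^{-1/(2r)})$ under $P_\alpha$.

In (ii), $\sqrt nf(\theta_n)$ is bounded, so $\theta_n-\alpha=O(n^{-1/(2r)})$. Along a subsequence on which $\sqrt nf(\theta_n)\to x$, the log-likelihood ratio converges in law to $\mathcal N(-|x|^2/2,|x|^2)$, by (3) and the martingale central limit theorem. The two laws of $Y_1\cdots Y_n$ are thus contiguous, and the bound in probability carries over.

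For (iii), take $\theta_n$ with $nK(\theta_n)=1/4$ on an arc where $|f|\asymp|\theta-\alpha|^r$. Then $|\theta_n-\alpha|\asymp n^{-1/(2r)}$. By the proof of Proposition 3.3, the relative entropy of the two laws of $Y_1\cdots Y_n$ is $nK(\theta_n)+o(1)$. By Pinsker's inequality their total variation distance is eventually at most $1/2$. Hence any estimator errs by at least $|\theta_n-\alpha|/2$ with probability at least $1/4$ under one of them. ∎

The next lemma gives a condition under which (i) is exact.

**Lemma 4.2** *Suppose that some $h\in J_\alpha$ satisfies the following.*

*(a) $|f|=O(|h|)$ along some analytic arc starting at $\alpha$.*

*(b) Along any sequence $\theta\to\alpha$ with $|f|=O(|h|)$, we have $|h|=O(|\theta-\alpha|^r)$.*

*Then $\limsup\delta_n^{-1/r}|\widehat\theta_n-\alpha|>0$ almost surely.*

**Proof:** Along the arc, $f/|f|$ has a limit $x$. Write $h=x'\cdot f+O(|\theta-\alpha||f|)$ with $x'$ constant. By (a), $x'\cdot x\neq0$. Take $\theta_n$ on the arc with $|f(\theta_n)|=\sqrt2\,\delta_n$. For $\theta=\theta_n$ and for $\theta=\widehat\theta_n$, (2) and (3) give

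$$\ell_n(\theta)-\ell_n(\alpha)=\tfrac12|\bar H_n|^2-\tfrac12|f(\theta)-\bar H_n|^2+o(\delta_n^2).\tag{5}$$

By (4), $f(\theta_n)-\bar H_n=o(\delta_n)$ along a subsequence. Since $\widehat\theta_n$ is a maximizer, $f(\widehat\theta_n)/\delta_n\to\sqrt2\,x$ along the same subsequence. There $|h(\widehat\theta_n)|\asymp|f(\widehat\theta_n)|\asymp\delta_n$, and (b) concludes the proof. ∎

**Remark 4.3** Using (4) and (5) with any arc gives $\limsup\delta_n^{-2}(\ell_n(\widehat\theta_n)-\ell_n(\alpha))=1$ a.s. In the present setting, the likelihood ratio rate of [13, Corollary 6.1] thus holds whatever the value of $r$.

## 5 Binary observations

**Theorem 5.1** *Let $d=2$, and let $\alpha$ be positive and isolated in $M(\alpha)$. Then $\alpha$ is identifiable and $I_\alpha$ is invertible.*

**Proof:** Let $\mathcal U$ be the span of the vectors $B(y)u_\alpha(w)$, and $\mathcal V$ the span of the vectors $v_\alpha(w)B(y)$. We rule out three degeneracies by producing equivalent parameters close to $\alpha$. Throughout, $\tau\neq0$ is small.

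*The spaces $\mathcal U$ and $\mathcal V$ have dimension $N$.* The space $\mathcal U$ contains all the $u_\alpha(w)$, including $e$, and is invariant under $Q$. If it is proper, take a matrix $T\ne0$ with $T\mathcal U=0$. Replacing $Q$ by $Q+\tau T$ changes neither $u_\alpha(w)$ nor $P_\alpha(w)e=\lim Q^nu_\alpha(w)$. If $\mathcal V$ is proper, take $T\ne0$ with $\mathcal VT=0$ and $Te=0$. The same replacement then changes neither $\pi$ nor $v_\alpha(w)$.

*The diagonal entries of $B(1)$ are distinct.* If entries $i$ and $j$ agree, then $W=I+\tau\mathbf 1_i(\mathbf 1_i-\mathbf 1_j)^*$ fixes $e$ and commutes with $B(1)$ and $B(2)$. So $(W^{-1}QW,B)$ is equivalent to $\alpha$. It differs from $\alpha$, since otherwise $W$ would commute with $Q$ and be the identity on $\mathcal U=\mathbf R^N$.

*The matrix $Q$ is invertible.* Suppose $Qx=0$ with $x\ne0$. Put $\tilde B(1)=B(1)+\tau xx^*$ and $\tilde B(2)=I-\tilde B(1)$, so that $Q\tilde B(y)=QB(y)$. The matrix $\tilde B(1)$ has simple real spectrum. It is diagonalized by some $W$ close to $I$, whose columns we scale so that $We=e$. Then $(W^{-1}QW,W^{-1}\tilde BW)$ is a positive parameter equivalent to $\alpha$, and the trace of $B(1)$ has changed.

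It follows that the $u_\alpha(w)$ span $\mathbf R^N$, and so do the $v_\alpha(w)$. We finish by the classical spectral argument. Choose $N$ words on each side, beginning with the empty word, so that the matrix $U$ with columns $u_\theta(w)$ and the matrix $V$ with rows $v_\theta(w)$ are invertible at $\alpha$. By (1), the word probabilities determine $VU$, $VB(1)U$ and $VQU$, hence also $U^{-1}B(1)U$ and $U^{-1}QU$. The rows of $U$ are the left eigenvectors of $U^{-1}B(1)U$ with first coordinate $1$. So $\theta$ is determined up to relabelling, and near $\alpha$ it is an analytic function of finitely many word probabilities. Thus $\alpha$ is identifiable and $J_\alpha=\mathfrak m$. ∎

## 6 Universality with three letters

We now come to the main result.

**Theorem 6.1** *Let $d\ge3$. Let $h_1,\dots,h_l$ be real polynomials in $t\in\mathbf R^k$ which vanish at $0$ and whose common real zero set $Z$ is compact. There are an integer $N$ and a positive parameter $\alpha$, with $N$ states and $d$ letters, such that:*

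*(i) $M(\alpha)$ is the disjoint union of the $N!$ relabellings of a set homeomorphic to $Z$, and no HMM with fewer states generates $P_\alpha$;*

*(ii) in suitable analytic coordinates $(t,x)\in\mathbf R^k\times\mathbf R^{p-k}$ centred at $\alpha$, the ideal $J_\alpha$ is generated by $h_1(t),\dots,h_l(t),x_1,\dots,x_{p-k}$. In particular,*

$$K\asymp h_1(t)^2+\dots+h_l(t)^2+|x|^2 .$$

The idea is to take $Q$ singular, so that certain nondiagonal perturbations of the emission matrices leave the law unchanged. A perturbation gives a new HMM when the perturbed matrices can be diagonalized together. With two letters there is only one free emission matrix, and this was automatic in Section 5. With three letters there are two, and they must commute. We make their commutator express the given equations, and then show that there are no other equivalent parameters.

### 6.1 Encoding the equations

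Introduce a new variable for each monomial of degree between $2$ and the largest degree of the $h_j$, with an equation defining it as a product of two earlier variables. The $h_j$ then become linear. This preserves $Z$ up to homeomorphism. It also preserves the *local algebra* of the system, which is the ring of convergent power series modulo the equations. We may thus assume that the system is

$$c_jt=(a_jt)(b_jt),\qquad j=1,\dots,m,\quad t\in\mathbf R^k,\tag{6}$$

where $a_j,b_j,c_j$ are the rows of $m\times k$ matrices $a,b,c$. By adding equations with $b_j=c_j=0$ if necessary, we make $a$ injective. Replacing $c$ by $\lambda c$ replaces $Z$ by $\lambda Z$. We do this with a small $\lambda\in(0,1]$, to be fixed below, and keep the names $c$ and $Z$.

Let $s=m+2k$. Using blocks of sizes $m,k,k$, define the $s\times s$ matrices

$$A=\mathrm{diag}\big(1,\dots,m,\,(m+1)I_k,\,(m+2)I_k\big),\qquad C=A^2+\begin{pmatrix}0&a&c\\0&0&I_k\\0&0&0\end{pmatrix},$$

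$$A'=\mathrm{diag}(1,\dots,s),\qquad C'=A'^2+\sum_{j\le m}\mathbf 1_j\mathbf 1_{m+1}^*+\mathbf 1_{m+1}\mathbf 1_{m+2}^* .$$

Let $\beta$ be the $s\times s$ matrix whose row $j$ is $(0,0,b_j)$ for $j\le m$, the other rows being zero. Let $\Phi(t)$ be the $s\times s$ matrix whose column $j$ is $(a_jt)\mathbf 1_j$ for $j\le m$, whose next two columns are $(0,t,0)$ and $(0,0,t)$, and whose other columns are zero.

**Lemma 6.2** *Over any commutative real algebra, the solutions of*

$$A\Phi=\Phi A',\qquad C\Phi-\Phi C'=\Phi\beta\Phi\tag{7}$$

*are the matrices $\Phi(t)$ with $t$ a solution of (6).*

**Proof:** The first equation says that the columns of $\Phi$ are $x_j\mathbf 1_j$ for $j\le m$, then $(0,t,0)$ and $(0,0,t')$, then zero. The terms $A^2\Phi$ and $\Phi A'^2$ cancel. Column $m+1$ of the second equation reads $a_jt=x_j$. Column $m+2$ reads $c_jt'=x_j\,b_jt'$ and $t'=t$. The other columns vanish. ∎

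### 6.2 Construction of the model

For $z=(z_1,z_2)$ put

$$q(z)=(z_1^2-z_2)I+z_1A+C,\qquad q'(z)=(z_1^2-z_2)I+z_1A'+C' .$$

These matrices are block upper triangular. Their diagonal blocks are scalar, of the form $q_\kappa(z)=z_1^2-z_2+\kappa z_1+\kappa^2$, with $\kappa$ an eigenvalue of $A$ or $A'$. Two distinct parabolas $q_\kappa=0$ and $q_{\kappa'}=0$ meet only at the abscissa $-(\kappa+\kappa')$, which is negative.

There will be $N=10s+m$ states. To state $i$ we attach a point $z^i\in\mathbf R^2$, a row $R_i$ and a column $L_i$, both of length $s$, such that

$$R_i\,q(z^i)=0,\qquad q'(z^i)\,L_i=0.\tag{8}$$

The $10s$ points of the first two types below have abscissae $1,\dots,10s$.

- *Type 1.* For each $j\le s$, take five points on the parabola $q_{A_{jj}}=0$. Let $L_i=0$, and let $R_i$ be a solution of (8) whose first nonzero entry is the $j$-th.
- *Type 2.* For each $j\le s$, take five points on the parabola $q_j=0$. Let $R_i=0$, and let $L_i$ be a solution of (8) whose last nonzero entry is the $j$-th.
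- *Type 3.* For each $j\le m$, take the point where $q_j=q_{m+2}=0$. Let $L_i=\mathbf 1_j$ and $R_i=(0,0,b_j)/(j-m-2)$.

For types 1 and 2 the solutions are found by substitution from the $j$-th unit vector, since the other diagonal blocks do not vanish at $z^i$. Let $R$ be the $N\times s$ matrix with rows $R_i$, and $L$ the $s\times N$ matrix with columns $L_i$. Both have rank $s$.

We rescale the vectors of types 1 and 2 by nonzero factors so that

$$e^*R=0,\qquad Le=0 .$$

To do this for $R$, split the rows of type 1 into five unitriangular bases. Multiply the first basis by $\nu,\nu^2,\dots,\nu^s$, leave three unchanged, and solve for the factors of the last. These are nonconstant polynomials in $\nu$ of degree at most $s$, so they are all nonzero for some $\nu\in\{1,\dots,s^2+1\}$. The same works for $L$. With these choices $L$ and $R$ stay bounded as $\lambda\to0$. The points $z^i$ do not depend on $\lambda$.

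Let $D_1,D_2$ be the diagonal matrices of the coordinates of the points. By (8) and the choice of type 3,

$$(D_2-D_1^2)R=D_1RA+RC,\qquad L(D_2-D_1^2)=A'LD_1+C'L,\qquad A'LR-LRA=\beta.\tag{9}$$

**Lemma 6.3** *Let $\varphi(z)$ be a column of $s$ polynomials of degree at most $2$, with $R_i\varphi(z^i)=0$ for all $i$. Then $\varphi=qx$ for a constant $x$. Likewise, a row with $\varphi(z^i)L_i=0$ for all $i$ has the form $xq'$. In both cases $\varphi=0$ if its degree is at most $1$.*

**Proof:** Subtract $qx$ so as to remove the term in $z_1^2$. Suppose the coordinates after the $j$-th are zero. The states of type 1 show that $\varphi_j$ vanishes at five points of a parabola $q_\kappa=0$. Its restriction to the parabola has degree at most $4$ in $z_1$, so it is zero. Thus $\varphi_j$ is a constant multiple of $q_\kappa$ with no term in $z_1^2$, that is, $\varphi_j=0$. For rows, use type 2 and increasing $j$. ∎

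Write $\Phi=\Phi(t)$ and define

$$M_1(t)=D_1-R\Phi L,\qquad M_2(t)=M_1(t)^2+D_2-D_1^2-RA\Phi L .$$

Their commutator is that of $D_1-R\Phi L$ and $D_2-D_1^2-RA\Phi L$. Expanding it with (9) and $A\Phi=\Phi A'$ gives

$$M_1M_2-M_2M_1=R\,(C\Phi-\Phi C'-\Phi\beta\Phi)\,L.\tag{10}$$

The diagonal entries of $D_1$ are distinct integers. For small $t$ there is therefore a unique $W(t)$ near $I$ such that $W(t)e=e$ and $W(t)^{-1}M_1(t)W(t)$ is diagonal. It is analytic in $t$.

On $Z$, the matrices $M_j(t)-D_j$ and $W(t)-I$ are $O(\lambda)$. We fix $\lambda$ so small that the following hold for all $t\in Z$:

- the diagonal of $W(t)^{-1}M_j(t)W(t)$ is within $1/4$ of that of $D_j$, for $j=1,2$;
- $W(t)^{-1}QW(t)$ is positive for every $Q$ with entries in $[\frac1{2N},\frac3{2N}]$.

The emission matrices of $\alpha$ are

$$B(1)=\tfrac1dI+\eta D_1,\quad B(2)=\tfrac1dI+\eta D_2,\quad B(3)=\tfrac1dI-\eta(D_1+D_2),\quad B(y)=\tfrac1dI\ \ (y>3).\tag{11}$$

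Here $\eta>0$ is so small that the probabilities remain positive when the diagonal entries of $D_1,D_2$ move by $1/4$. It remains to choose the transition matrix.

**Lemma 6.4** *There is a doubly stochastic $Q$, with entries in $[\frac1{2N},\frac3{2N}]$, such that $LQ=0$ and $QR=0$, the vectors $u_\alpha(w)$ span $\ker L$, and the vectors $v_\alpha(w)$ span the left kernel of $R$.*

**Proof:** The conditions $LQ=0$, $QR=0$, $Qe=e$, $e^*Q=e^*$ define an affine space containing $ee^*/N$. With $\pi=e^*/N$, each spanning condition is Zariski open in this space. It is enough to satisfy each of them separately, without regard to positivity, for they then hold together on a dense set. We treat the first; the second is symmetric.

First, $\ker L+D_1\ker L=\mathbf R^N$. Indeed, a row annihilating both spaces is $xL$ with $xLD_1=x'L$ for some $x'$. Lemma 6.3, applied to $z_1x-x'$, gives $x=0$.

Next, we choose a basis $u_1=e,u_2,\dots,u_{N-s}$ of $\ker L$ such that the spaces $E_j=\mathrm{span}(u_1,\dots,u_j)$ satisfy

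$$\dim(\mathrm{Im}\,R+E_j+D_1E_j)\ge s+j+1\qquad(j<N-s).$$

This holds for $j=1$, because $R$ vanishes on the states of type 2, whose abscissae are distinct. As long as the space on the left is proper, the previous paragraph provides a $u_{j+1}$ which enlarges it. Once it is $\mathbf R^N$, any completion of the basis will do.

We can now pick successively $x_j\in E_j+D_1E_j$ so that $e,x_1,\dots,x_{N-s-1}$ are independent modulo $\mathrm{Im}\,R$. Subtracting multiples of $e$, we may assume $e^*x_j=e^*u_{j+1}=0$. Define $Q$ by $QR=0$, $Qe=e$ and $Qx_j=u_{j+1}$. This matrix lies in the affine space. The span of the $u_\alpha(w)$ contains $e$ and is invariant under $Q$ and $QD_1$, so it contains every $u_j$. ∎

This completes the definition of $\alpha$.

### 6.3 The equivalent parameters

Let $\sigma(t)$ be the parameter with transition matrix $W(t)^{-1}QW(t)$, and with emission matrices (11) in which $D_j$ is replaced by the diagonal part of $W(t)^{-1}M_j(t)W(t)$. The map $\sigma$ is analytic, $\sigma(0)=\alpha$, and $\sigma(t)$ is positive for $t\in Z$.

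If $t$ solves (6), then $M_1$ and $M_2$ commute by (10), so $W(t)^{-1}M_2W(t)$ is itself diagonal. Every term of $M_j-D_j$ begins with $R$ or ends with $L$, so $QM_jQ=QD_jQ$. Consequently

$$v_{\sigma(t)}(w)=v_\alpha(w)W(t),\qquad u_{\sigma(t)}(w)=W(t)^{-1}u_\alpha(w),\qquad P_{\sigma(t)}=P_\alpha.\tag{12}$$

To keep track of multiplicities, we also allow coordinates in an *analytic algebra* $\mathcal A$, that is, a nonzero quotient of a ring of real convergent power series. Its maximal ideal is denoted by $\mathfrak m_{\mathcal A}$. The proof of (12) remains valid for solutions $t$ with entries in $\mathfrak m_{\mathcal A}$.

**Proposition 6.5**

*(a) Every $\theta\in M(\alpha)$ is a relabelling of $\sigma(t)$ for some $t\in Z$, and $\sigma$ is injective on $Z$.*

*(b) Let $\theta$ have coordinates in $\mathcal A$, with $\theta\equiv\alpha$ modulo $\mathfrak m_{\mathcal A}$ and $P_\theta=P_\alpha$. Then $\theta=\sigma(t)$ for a unique solution $t$ of (6) with entries in $\mathfrak m_{\mathcal A}$.*

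**Proof:** The two cases are treated together, except in Step 3. Let the columns of $U$ be a basis of $\ker L$ made of vectors $u_\alpha(w)$, the first being $e$. Let the rows of $V$ be a basis of the left kernel of $R$ made of vectors $v_\alpha(w)$. Form $U',V'$ from $\theta$ with the same words, and define $D_1',D_2'$ from the first two emission matrices of $\theta$ by (11). With $D_0=D_0'=I$, (1) gives

$$V'D_j'U'=VD_jU,\qquad j=0,1,2.\tag{13}$$

*Step 1: a linear equation.* Define

$$F=\begin{pmatrix}z_1-D_1\\z_2-D_2\end{pmatrix},\qquad F^\circ=\begin{pmatrix}R\\(z_1+D_1)R+RA\end{pmatrix},$$

$$G=\big(D_2-z_2,\ \ z_1-D_1\big),\qquad G^\circ=\big(L(z_1+D_1)+A'L,\ \ -L\big),$$

and define $F',G'$ like $F,G$, using $D_1',D_2'$. By (9),

$$GF=0,\qquad GF^\circ=Rq,\qquad G^\circ F=q'L,\qquad G^\circ F^\circ=\beta.\tag{14}$$

We claim that a column $\chi(z)$ of degree at most $1$ with $VG\chi=0$ can be written uniquely as

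$$\chi=Fx+F^\circ x',\qquad x,x'\text{ constant},$$

and that $\chi=0$ if $\chi$ is constant.

Since $\ker V=\mathrm{Im}\,R$, we have $G\chi=R\varphi$ with $\varphi$ of degree at most $2$. Row $i$ of $G$ vanishes at $z^i$, so $\varphi=qx'$ by Lemma 6.3. Then $G(\chi-F^\circ x')=0$. Read state by state, this says that $\chi-F^\circ x'=Fx$. Uniqueness follows by applying $G$. If $\chi$ is constant, then $\varphi$ has degree at most $1$, so $x'=0$, and then $x=0$.

Symmetrically, a row $\chi$ of degree at most $1$ with $\chi FU=0$ is uniquely of the form $xG+x'G^\circ$, and is zero if it is constant. These are statements about real linear maps, so they also hold with coefficients in $\mathcal A$.

*Step 2: comparison of the two models.* Stack the three coefficients of $VG(z)$ into a matrix $\mathbf V$ with $2N$ columns. Place the three coefficients of $F(z)U$ side by side in a matrix $\mathbf U$ with $2N$ rows. By Step 1, both have rank $2N$. Define $\mathbf V',\mathbf U'$ in the same way. We have

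$$G(z)F(\bar z)=(z_1\bar z_2-z_2\bar z_1)I+(z_2-\bar z_2)D_1+(\bar z_1-z_1)D_2,\tag{15}$$

so (13) gives $\mathbf V'\mathbf U'=\mathbf V\mathbf U$.

Let $\Gamma$ be the product of a left inverse of $\mathbf V$ with $\mathbf V'$. Then $\Gamma\mathbf U'=\mathbf U$. Hence $\Gamma$ is invertible, $\mathbf U'$ has a right inverse, and this equation determines $\Gamma$. It follows that $\mathbf V'=\mathbf V\Gamma$. In other words,

$$\Gamma F'U'=FU,\qquad V'G'=VG\Gamma .$$

Since $G'F'=0$, Step 1 applies to the columns of $\Gamma F'$ and to the rows of $G'\Gamma^{-1}$. There are thus constant matrices such that

$$\Gamma F'=FW+F^\circ\Lambda,\qquad G'\Gamma^{-1}=\tilde WG+\tilde\Lambda G^\circ.\tag{16}$$

By uniqueness, $WU'=U$, $\Lambda U'=0$, $V'\tilde W=V$ and $V'\tilde\Lambda=0$. Multiplying the two identities (16) and using (14), we get

$$\big(\tilde\Lambda,\ \tilde WR\big)\begin{pmatrix}q'(z)&\beta\\0&q(z)\end{pmatrix}\begin{pmatrix}LW\\\Lambda\end{pmatrix}=0.\tag{17}$$

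*Step 3: $W$ is invertible, and $\Lambda=\Phi LW$ for a solution $\Phi$ of (7).*

In case (b), $W\equiv\tilde W\equiv I$, $\Lambda\equiv0$ and $\tilde\Lambda\equiv0$ modulo $\mathfrak m_{\mathcal A}$. So $W$ and $\tilde W$ are invertible. From $\Lambda W^{-1}U=0$ and $V\tilde W^{-1}\tilde\Lambda=0$ we obtain $\Lambda=\Phi LW$ and $\tilde\Lambda=\tilde WR\Psi$, with $\Phi\equiv0$. Then (17) becomes $\Psi q'+\Psi\beta\Phi+q\Phi=0$. The coefficient of $z_2$ gives $\Psi=-\Phi$, and the other coefficients give (7).

In case (a), $\theta$ may be far from $\alpha$, and more is needed. The map $x\mapsto(Wx,\Lambda x)$ is injective by (16). Hence the kernel of the right factor in (17) embeds in $\ker L$, and this factor has rank at least $s$. Symmetrically, so has the left factor. By the coefficient of $z_2$ their product is zero. So the image $\mathcal E\subset\mathbf R^s\times\mathbf R^s$ of the right factor has dimension $s$ and is the kernel of the left factor. By the other coefficients, $\mathcal E$ is invariant under

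$$\mathbf A=\begin{pmatrix}A'&0\\0&A\end{pmatrix},\qquad\mathbf C=\begin{pmatrix}C'&\beta\\0&C\end{pmatrix}.$$

We show that $\mathcal E$ contains no nonzero vector $(0,x')$. Since $\mathcal E$ is invariant under the spectral projections of $\mathbf A$, we may take $x'$ in an eigenspace of $A$.

Suppose first that $x'=\mathbf 1_j$ with $j\le m$, so that $LWx=0$ and $\Lambda x=\mathbf 1_j$ for some $x$. Subtracting from $x$ a vector of $\mathrm{Im}\,U'$, we may assume $Wx=0$. Then $\Gamma F'x=F^\circ\mathbf 1_j$. This vector is supported on the states of type 1, and $GF^\circ\mathbf 1_j=q_jR\mathbf 1_j$.

Fix a point $z$ of the parabola $q_j=0$, different from the finitely many points given by the diagonals of $(D_1,D_2)$ and $(D_1',D_2')$. State by state, $G(z)F^\circ(z)\mathbf 1_j=0$ gives $F^\circ(z)\mathbf 1_j=F(z)x''$, with $x''$ supported on the states of type 1. Thus $Lx''=0$, that is, $x''=U\xi$ for some $\xi$. Hence $\Gamma F'(z)(x-U'\xi)=0$. Since $F'(z)$ is injective, $x=U'\xi$ and $\Lambda x=0$, a contradiction.

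If $x'=(0,t,0)$, apply $\mathbf C$ and project on the eigenvalue $j\le m$. This gives $(0,(a_jt)\mathbf 1_j)\in\mathcal E$. So $at=0$, and $t=0$. If $x'=(0,0,t)$, apply $\mathbf C$ and project on the eigenvalue $m+1$. This gives $(0,(0,t,0))\in\mathcal E$, and again $t=0$.

Now $Wx=0$ implies $(0,\Lambda x)\in\mathcal E$, hence $\Lambda x=0$ and $x=0$. So $W$ is invertible, and $\Lambda=\Phi LW$ as in case (b). The space $\mathcal E$ is the graph of $\Phi$. Its invariance under $\mathbf A$ and $\mathbf C$ is exactly (7).

*Step 4: recovery of $\theta$.* By Lemma 6.2, $\Phi=\Phi(t)$ for a solution $t$ of (6). From the definition of $M_1$ and $M_2$,

$$\Gamma F'=(F+F^\circ\Phi L)W=\begin{pmatrix}I&0\\R\Phi L&I\end{pmatrix}\begin{pmatrix}z_1-M_1(t)\\z_2-M_2(t)\end{pmatrix}W .$$

Comparing coefficients gives

$$\Gamma=\begin{pmatrix}W&0\\R\Phi LW&W\end{pmatrix},\qquad D_j'=W^{-1}M_j(t)W.\tag{18}$$

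The first column of $WU'=U$ gives $We=e$. The coefficient of $z_2$ in $V'G'=VG\Gamma$ gives $V'=VW$. Since $W$ diagonalizes $M_1(t)$ and fixes $e$, it equals $W(t)$, after a relabelling of $\theta$ in case (a). By (12), the parameters $\theta$ and $\sigma(t)$ then have the same matrices $U',V',D_1',D_2'$.

These matrices and the law determine the rest of the parameter. By (1), the law determines $V'D_i'Q'D_j'U'$ for $i,j\in\{0,1\}$, where $Q'$ is the transition matrix of $\theta$. The matrix $(U',D_1'U')$ has a right inverse, because $\mathbf U'$ has one. Likewise, $V'$ stacked on $V'D_1'$ has a left inverse. So $Q'$ is determined.

The law also determines $V'B'(y)U'$ for each emission matrix $B'(y)$ of $\theta$. It remains to check that $D\mapsto V'DU'$ is injective on diagonal matrices. In case (a), suppose $V'DU'=0$ with $D_{ii}=1$. Replacing $D_j'$ by $D_j'-(D_j')_{ii}D$ in (13), for $j=0,1,2$, removes state $i$. By (15), each remaining state contributes to $\mathbf V\mathbf U$ the Kronecker product of a skew-symmetric $3\times3$ matrix with a matrix of rank at most one. So $\mathbf V\mathbf U$ would have rank at most $2N-2$, whereas its rank is $2N$. In case (b), the map has a left inverse because its reduction modulo $\mathfrak m_{\mathcal A}$ has one. Thus $\theta=\sigma(t)$.

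Finally, let $\theta=\sigma(t)$ for a given solution $t$. The matrix (18), formed with $W(t)$ and $\Phi(t)$, satisfies $\Gamma F'U'=FU$. It is therefore the matrix $\Gamma$ of Step 2, which depends only on $\theta$. It determines $R\Phi(t)L$, hence $t$. ∎

### 6.4 Proof of Theorem 6.1

By (12) and Proposition 6.5(a), $M(\alpha)$ is the union of the relabellings of $\sigma(Z)$, and $\sigma(Z)$ is homeomorphic to $Z$. The relabellings are disjoint, because the diagonal entries of $B(1)$ keep the same strict order on $\sigma(Z)$. A model with fewer states could be completed by unreachable states. This would give an element of $M(\alpha)$ which is not positive, and there is none. So (i) holds.

By (12), $\sigma$ induces a homomorphism from $\mathcal O/J_\alpha$ to the local algebra of (6). By Proposition 6.5(b), composition with it is a bijection between the homomorphisms from these two algebras into any analytic algebra. It is therefore an isomorphism. Returning to the original variables,

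$$\mathcal O/J_\alpha\cong\mathbf R\{t,x\}/(h_1(t),\dots,h_l(t),x_1,\dots,x_{p-k}).$$

An isomorphism between quotients of two convergent power series rings in the same number of variables lifts to an isomorphism of these rings [7, Lemma I.1.23]. This provides the coordinates in (ii). The estimate of $K$ follows from (2). ∎

## 7 The possible rates

**Theorem 7.1** *Let $d\ge3$, and let $n^{-\gamma(\alpha)}$ be the optimal local rate at a positive identifiable parameter $\alpha$.*

*(i) As $N$ and $\alpha$ vary, the set of values of $\gamma(\alpha)$ is*

$$\{\tfrac12,\tfrac14\}\cup\big(\mathbf Q\cap(0,\tfrac16]\big).$$

*(ii) For each $\gamma$ in this set there is a positive identifiable $\alpha$ with $\gamma(\alpha)=\gamma$ and*

$$0<\limsup_{n\to\infty}\Big(\frac{n}{\log\log n}\Big)^{\gamma}\,|\widehat\theta_n-\alpha|<\infty\qquad\text{a.s.}$$

*(iii) For $\gamma=2^{-k-1}$, $k\ge1$, such an $\alpha$ exists with $31k$ states.*

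**Proof:** By Theorem 4.1, $\gamma=1/(2r)$ with $r=r(\alpha)$ rational. The claim in (i) is that the values of $r$ are $1$, $2$ and the rationals $r\ge3$.

*No other value occurs.* If $\partial f(\alpha)$ is injective, then $r=1$. Otherwise, take as coordinates $x$ a maximal set of generators with independent differentials, and complete them by coordinates $t$. Then $J_\alpha$ is generated by $x$ and by functions of $t$ which vanish to second order. If their quadratic parts have no common real zero except $0$, then $r=2$. If they have one, then $|f|=O(|t|^3)$ along a line, and $r\ge3$.

*Integer values.* Apply Theorem 6.1 to the polynomial $h(t)=t^r$. Since $Z=\{0\}$, the parameter $\alpha$ is identifiable, and $r(\alpha)=r$. Lemma 4.2 applies to $h$ and the $t$ axis. Together with Theorem 4.1(i), it gives (ii).

For (iii), use the system $t_{j+1}=t_j^2$ for $j<k$, and $0=t_k^2$. It has the form (6) with $m=k$ and $a=I$. So $s=3k$ and $N=31k$. Its only solution is $0$, and its local algebra is that of the single equation $t^{2^k}=0$.

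*Other rational values.* Write $r=l+1+j/\nu$, with integers $l\ge2$ and $0<j<\nu$. In the variables $t_0,\dots,t_\nu$, put $h=t_0^{\,l}t_j$, and let $g$ be the list of polynomials

$$t_\nu-t_0^2,\qquad t_{i_1}t_{i_2}-t_{i_3}t_{i_4}\quad(i_1+i_2=i_3+i_4).$$

The only common zero of $g$ and $h$ is $0$. Indeed, $g=0$ gives $t_0^3=t_jt_{\nu-j}$, so $h=0$ forces $t_0=t_\nu=0$. The relations $t_i^2=t_{i-1}t_{i+1}$ then give $t=0$. Let $\alpha$ be the identifiable parameter which Theorem 6.1 attaches to $(g,h)$.

On the arc $t_i=\tau^{\nu+i}$ we have $g=0$ and $|h|\asymp|t|^r$. This gives $r(\alpha)\ge r$, and condition (a) of Lemma 4.2. We need two further facts about sequences $t\to0$.

First, if $g=o(|t|^2)$, then $t_i=o(|t|)$ for all $i\ge1$. Indeed, a limit point $\xi$ of $t/|t|$ satisfies $\xi_\nu=0$ and $\xi_i^2=\xi_{i-1}\xi_{i+1}$, so $\xi_i=0$ for $i\ge1$.

Second, if $g=o(|t|^3)$, then $|h|\sim|t|^r$. Indeed, $|t_0|\sim|t|$ by the first fact, $t_\nu\sim t_0^2$, and $t_it_{\nu-i}\sim t_0^3$. Hence every $|t_i|$ is at least a constant times $|t|^2$. The relations $t_1t_i=t_0t_{i+1}+o(|t|^3)$ therefore give $t_1t_i\sim t_0t_{i+1}$, so that $t_i\sim t_0(t_1/t_0)^i$. Taking $i=\nu$ gives $|t_1/t_0|\sim|t|^{1/\nu}$. Thus $|t_j|\sim|t|^{1+j/\nu}$, as required.

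Since $r>3$, the second fact excludes any sequence with $|g|+|h|=o(|t|^r)$. So $r(\alpha)=r$.

For condition (b) of Lemma 4.2, suppose $|g|=O(|h|)$. Then $g=O(|t|^3)$, and the first fact gives $h=o(|t|^3)$. Hence $g=o(|t|^3)$, and the second fact gives $|h|\sim|t|^r$. Lemma 4.2 applies, and (ii) follows. ∎

**Remark 7.2** These models satisfy the positivity, smoothness, moment and identifiability assumptions of [13], with counting measure on the alphabet. So the invertibility of the Fisher matrix cannot be dropped from Theorem 6.1 of that paper, even in the full model. Replacing each letter $y$ by a uniform draw from $[y,y+1)$ leaves the likelihood unchanged, and gives examples with continuous observations.

## 8 Conclusions

We have found all the optimal local rates at positive identifiable parameters of the full finite-alphabet HMM. Binary models always have the classical rate. From three letters on, the divergence can reproduce any polynomial system with compact solution set, and the exponent of the rate can be exponentially small in the number of states. The parameters responsible for this are exceptional, since their transition matrices are singular, but neither positivity nor identifiability excludes them.

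Two questions remain open. The largest value of $r(\alpha)$ with at most $N$ states grows at least exponentially, and we do not know its true order. Also, the almost sure bound of Theorem 4.1(i) has been shown to be exact for the models of Section 7, but not for every identifiable parameter.
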